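# Non-preemptive Scheduling of Tasks with Dependencies on Asymmetric Multiprocessors Has Constant Price of Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much longer a program of dependent tasks can take when the speed of a multiprocessor is distributed less evenly, in the sense of majorization and possibly over fewer processors. Processors are uniformly related, tasks have arbitrary sizes, and preemption is not allowed. Godfrey and Karp called the worst factor the price of heterogeneity. They bounded it by $O(\log m)$ for $m$ processors and left open whether it is constant. We prove that it is at most $7$. Our algorithm "Staircase" converts any given schedule for the more even platform into one for the less even platform, in expected polynomial time. When the less even platform has two speeds, we determine the worst case exactly: it is $R=3.583\ldots$, the root above $2$ of $R=3+\ln(R/2)$, and it is approached with a single fast processor. For any number of speeds, the factor is at most $R+o(1)$ when one processor is much faster than all others, and at most $2+o(1)$ when many processors share the top speed.

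## 1 Introduction

A chip designer can spread a given amount of processing speed evenly over many cores or concentrate much of it in a few. Concentration clearly helps sequential programs. Since the chip will run programs that the designer has never seen, it is just as important to know how much concentration can hurt.

A *platform* is a vector $S=(s_1\ge\dots\ge s_m\ge0)$ of processor speeds with $s_1>0$. Platforms with different numbers of processors are compared by appending zeros. A *program* $G$ is a directed acyclic graph of tasks. Task $j$ has size $p_j>0$, takes time $p_j/s_l$ on processor $l$, and cannot start until its predecessors have finished. Once started, it runs to completion on the same processor. Communication is free. We write $T_{opt}(G,S)$ for the optimal makespan.

We say that $S$ is *at least as asymmetric* as $C=(c_1\ge\dots\ge c_m)$, and write $S\succeq C$, if
$$s_1+\dots+s_k\ \ge\ c_1+\dots+c_k\qquad\text{for all }k .$$
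The *price* of $S$ is
$$\rho(S)=\sup_{G,\ C\preceq S}\ \frac{T_{opt}(G,S)}{T_{opt}(G,C)} .$$
The usual majorization order also requires equal total speeds. Our upper bounds do not need this requirement, and our lower bounds on $\rho$ satisfy it.

Chatzigiannakis, Giannoulis and Spirakis [1] showed that, with preemption, an asymmetric platform is never slower than a symmetric one with the same number of processors and the same total speed. Their proof rotates the running tasks among the processors. Without preemption, concentrating speed can be harmful. Three independent unit tasks take time $1$ on $(1,1,1)$ and time $4/3$ on $(3/2,3/2,0)$.

The closest earlier work is by Godfrey and Karp [2], who introduced the worst ratio over all platforms as the *price of heterogeneity*. They showed that it is $2-1/m$ for independent tasks. With dependencies, they obtained a constant for tasks of unit size and $O(\log m)$ for arbitrary sizes, leaving open whether a constant holds in general. The logarithm is familiar from the approximation algorithms of Chudak and Shmoys [3] and of Chekuri and Bender [4]. Li's rounding [5] of the linear program of [3] reduces it to $O(\log m/\log\log m)$, because that program bounds the preemptive optimum from below and the preemptive optimum is monotone under majorization. This route cannot give a constant, since the program has a matching integrality gap [3].

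We answer the question by proving that $\rho(S)\le7$ for every platform (Theorem 1). We then turn to the systems of limited asymmetry proposed in [1], which have two distinct positive speeds. The supremum of their prices is exactly $R=3.583\ldots$ (Theorems 2 and 3), where the platform $C$ remains arbitrary. The supremum over all platforms therefore lies between $R$ and $7$. We do not determine it exactly.

Our method keeps the timing of a given schedule on $C$, so it is a conversion procedure and not an approximation algorithm. It uses Graham's chain argument [6], randomized rounding [7], and a shift between groups similar to linear grouping in bin packing [8]. The exact bound uses a test function in the manner of the Stein–Chen method [9]. The lower bound uses widely separated time scales, as Feige and Scheideler [10] did for job shops. Optimizing a threshold leads to a similar logarithmic equation in malleable scheduling [11,12].

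## 2 Time Efficiency of Non-preemptive Scheduling on Asymmetric Multiprocessors

Fix $S\succeq C$ and a *reference schedule* of $G$ on $C$. Scale the task sizes so that its makespan is $1$. We call the processors of $C$ with positive speed *lanes*, and reserve the word *processor* for $S$. The tasks of lane $i$ have total size at most $c_i$.

Choose a *stretch* $\theta>0$. If task $j$ runs during $[a_j,b_j)$ in the reference schedule, its *window* is $I_j=[\theta a_j,\theta b_j)$. The windows of one lane are disjoint. A task of lane $i$ has size $c_i|I_j|/\theta$, so it fits in its window on any processor of speed at least $c_i/\theta$.

We set aside a set $P$ of processors, called the *pool*, and treat each task in one of two ways.

- A *placed* task gets a processor outside $P$ and an interval $J_j\subseteq I_j$ long enough to execute it there. Intervals on the same processor must be disjoint.
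- A *pooled* task gets no reservation. We require only that every processor of $P$ can execute it in time at most $|I_j|$.

**Lemma 1.** *If the pool has total speed $F$ and the pooled tasks have total size $W$, then a schedule on $S$ of makespan at most $\theta+W/F$ can be built in polynomial time.*

**Proof.** Put $J_j=I_j$ for pooled tasks. Write $j\lhd j'$ if $J_j$ ends no later than $J_{j'}$ begins. This partial order contains the dependencies of $G$, and it orders any two tasks placed on the same processor.

Call a task ready when all its $\lhd$-predecessors have finished. Start each placed task as soon as it is ready. Its processor is free at that moment. Whenever a processor of $P$ is idle and some unstarted pooled task is ready, start such a task there. Every task $j$ then runs for at most $|J_j|$ time.

Let $j_1$ be a task that finishes last, and let $j_{t+1}$ be a $\lhd$-predecessor of $j_t$ that finishes last, as long as one exists. At every moment of the schedule, a task of this chain is either running or ready and waiting. The intervals $J_{j_t}$ are disjoint subsets of $[0,\theta)$, so the running times sum to at most $\theta$. While a ready task waits, the whole pool is busy, and this lasts at most $W/F$ in total. ∎

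It remains to place so many tasks that $W=O(F)$. The total speed of $S$ can be arbitrarily larger than $F$, so placing a fixed fraction of the work is not enough.

We place tasks by the following *admission rule*. Suppose that some tasks *request* a group of $g$ processors. Each request specifies a *slot*, a half-open subinterval of the task's window that is long enough for the task on every processor of the group. We reject a request if the left endpoint of its slot lies in at least $g$ other slots requested from that group. All remaining tasks can be placed. Indeed, if we take them in order of left endpoints, each finds at most $g-1$ processors occupied.

Since $S\succeq C$, there is a nonnegative matrix $(x_{il})$ such that
$$c_i=\sum_l x_{il}s_l,\qquad \sum_l x_{il}\le1,\qquad \sum_i x_{il}\le 1 . \tag{1}$$
This is the standard characterization of weak majorization [13, Section 2.C]. The matrix can be found by linear programming. Let
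$$r_{il}=\lfloor \theta s_l/c_i\rfloor .$$
If $r_{il}\ge1$ and the window of a task of lane $i$ is cut into $r_{il}$ equal parts, then each part is long enough for the task at speed $s_l$.

For an integer $f\ge1$, put $e_k=f+k(k+1)/2$ and define the groups
$$\Gamma_k=\{e_{k-1}+1,\dots,e_k\},\qquad k\ge1,\ e_k\le m .$$
The $k$ processors of $\Gamma_k$ *serve* the at most $k+1$ indices $l$ with $e_k\le l<e_{k+1}$. Every index $l>f$ is served by exactly one group, and all processors of that group have speed at least $s_l$.

> **Algorithm "Staircase"**
>
> **Input:** a reference schedule on $C$ and a platform $S\succeq C$.
> **Output:** a non-preemptive schedule on $S$.
>
> 1. Set $\theta=5$. Let the pool $P=\{1,\dots,f\}$ consist of the processors of speed at least $s_1/5$.
> 2. Each task of lane $i$ independently picks an index $l$ with probability proportional to $x_{il}r_{il}$.
> 3. If $l\le f$, pool the task.
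> 4. If $l>f$, cut its window into $r_{il}$ equal slots, choose one uniformly and independently, and request the group that serves $l$.
> 5. Apply the admission rule in every group, and pool the rejected tasks.
> 6. Output the schedule of Lemma 1.

We analyze steps 4 and 5 for general parameters, because we use them again in Section 3.1. Set $s_{m+1}=0$.

**Lemma 2.** *Let $\theta>0$, $1\le f\le m$ and $0<\eta<1$. Suppose that the tasks independently pick at most one index each, and that a task of lane $i$ picks $l$ with probability at most $\eta x_{il}r_{il}$. Apply steps 4 and 5 to the tasks that pick an index $l>f$. Then:*

*(a) the tasks that pick any given index $l$ have expected total size at most $\eta\theta s_l$;*

*(b) the rejected tasks have expected total size at most $\eta\theta K(\eta)s_{f+1}$, where $K(\eta)$ is finite, depends only on $\eta$, and satisfies $K(1/4)<2.4$.*

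**Proof.** By (1), the expectation in (a) is at most
$$\sum_i c_i\eta x_{il}r_{il}\le\eta\theta s_l\sum_i x_{il}\le\eta\theta s_l .$$

For (b), condition on a task requesting $\Gamma_k$ with a slot whose left endpoint is $t$. No other task of its lane has $t$ in its window. Any other lane $i$ has at most one task whose window contains $t$. For each $l$ with $r_{il}\ge1$, exactly one of that task's $r_{il}$ slots contains $t$. Hence lane $i$ requests from $\Gamma_k$ a slot containing $t$ with probability at most $\eta\sum_l x_{il}$, where $l$ ranges over the indices served by $\Gamma_k$. These events are independent, and by (1) their probabilities sum to at most $\eta(k+1)$.

Let $\pi_k$ be the supremum of $\Pr(N\ge k)$ over all sums $N$ of independent $0/1$ variables with mean at most $\eta(k+1)$. The request is rejected with probability at most $\pi_k$. Together with (a), this gives the bound in (b) with
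$$K(\eta)=\sum_{k\ge1}(k+1)\pi_k .$$
If such a sum $N$ has mean at most $\eta d$, then for every $g$,
$$\Pr(N\ge g)\le\eta^{g}\,E(\eta^{-N})\le \eta^{g}e^{(1-\eta)d}. \tag{2}$$
Since $\eta e^{1-\eta}<1$, the series $K(\eta)$ converges.

Now let $\eta=1/4$. Markov's inequality gives $2\pi_1\le1$. For larger $k$ we use a theorem of Hoeffding [14, Theorem 4]: if $N$ is a sum of $n$ independent $0/1$ variables, $E(N)=\mu$, and $k\ge\mu+1$ is an integer, then
$$\Pr(N\ge k)\le\Pr(\mathrm{Bin}(n,\mu/n)\ge k).$$
By adding variables that are identically zero and letting $n\to\infty$, we may replace the binomial by a Poisson variable of mean $\mu$. The Poisson tail increases with $\mu$.

For $k\ge2$, the number $\mu_k=(k+1)/4$ is at most $k-1$. Consecutive terms of the corresponding Poisson tail have ratio at most $1/4$. Therefore
$$(k+1)\pi_k\le t_k:=\frac43(k+1)\,e^{-\mu_k}\frac{\mu_k^k}{k!}.$$
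We have $t_2=\frac98e^{-3/4}<0.532$, and for $k\ge2$,
$$\frac{t_{k+1}}{t_k}=\frac{e^{-1/4}}4\Big(\frac{k+2}{k+1}\Big)^{k+2}\le\frac{e^{-1/4}}4\Big(\frac43\Big)^4<0.616 .$$
So $K(1/4)<1+0.532/0.384<2.4$. ∎

**Theorem 1.** *If $S\succeq C$, then $T_{opt}(G,S)\le7\,T_{opt}(G,C)$ for every program $G$. For rational input, any schedule of makespan $T$ on $C$ can be converted in expected polynomial time into a schedule of makespan at most $7T$ on $S$.*

**Proof.** Scale to $T=1$ and run "Staircase". Every processor of the pool has speed at least $s_1/5\ge c_1/5$, so any task may be pooled. By (1),
$$\sum_l x_{il}r_{il}\ \ge\ \sum_l x_{il}\Big(\frac{\theta s_l}{c_i}-1\Big)\ \ge\ \theta-1 . \tag{3}$$
Thus Lemma 2 applies with $\eta=1/4$.

Let $F$ be the total speed of the pool. The tasks pooled in step 3 have expected size at most $\frac54F$. Since $s_{f+1}<s_1/5\le F/5$, the tasks pooled in step 5 have expected size at most $\frac54\cdot2.4\cdot\frac F5=0.6F$. Hence $E(W)\le1.85F$.

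By Markov's inequality, $W\le2F$ with probability at least $3/40$. We repeat the random choices until this happens. Lemma 1 then gives makespan at most $5+2=7$. ∎

As a consequence, any two platforms can be compared over all programs, up to a constant, by looking only at their speeds.

**Corollary 1.** *For arbitrary platforms $C$ and $S$, let $\lambda=\max_k\frac{c_1+\dots+c_k}{s_1+\dots+s_k}$. Then*
$$\lambda\le\sup_G\frac{T_{opt}(G,S)}{T_{opt}(G,C)}\le7\lambda .$$

**Proof.** The upper bound follows from $\lambda S\succeq C$. For the lower bound, take a maximizing $k$ with $c_k>0$ and $k$ independent tasks of sizes $c_1,\dots,c_k$. They finish by time $1$ on $C$. On $S$ at most $k$ processors work at once, so they need time at least $\lambda$. ∎

The result also extends beyond the makespan.

**Corollary 2.** *If $S\succeq C$, then for every schedule on $C$ with completion times $b_j$ there is a schedule on $S$ in which every task $j$ runs within $[b_j,28b_j]$. In particular, the price of heterogeneity is at most $28$ for every monotone norm of the completion times, even with release dates.*

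**Proof.** For each integer $t$, take the tasks with $2^{t-1}<b_j\le2^t$. By Theorem 1 they can be scheduled on $S$ within $[7\cdot2^t,14\cdot2^t]$. These intervals have disjoint interiors, and every dependency between two batches points forward in time. ∎

## 3 The Exact Price for Systems of Limited Asymmetry

We now let $S$ consist of $f\ge1$ fast processors of speed $s>1$ and $q\ge0$ slow processors of speed $1$. The platform $C\preceq S$ remains arbitrary. Let $R=3.583\ldots$ be the unique number above $2$ with
$$\int_2^R\Big(1-\frac1v\Big)dv=R-2-\ln\frac R2=1 . \tag{4}$$

We begin with the lower bound, which explains this equation. A batch of tasks that slightly outnumber the slow processors needs two rounds instead of one, and so loses a factor close to $2$. Now run a long series of such batches, each of which also needs the fast processor briefly, alongside some long tasks. If a long task goes to a slow processor, it finishes late. If the long tasks go to the fast processor, they stall the series. Repeating this step on ever larger time scales adds up the losses, until the speed of the fast processor is used up.

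**Theorem 2.** *For every $\varepsilon>0$ and every sufficiently large integer $s$, the platform $S$ with one processor of speed $s$ and $s^2$ processors of speed $1$ has $\rho(S)\ge R-\varepsilon$. This holds already for series-parallel programs and platforms $C$ of the same total speed as $S$.*

**Proof.** Fix an integer $L\ge2$ such that $\Delta=(R-2)/L<\varepsilon$. All limits below are for $s\to\infty$. Put $v_\ell=2+\ell\Delta$ for $0\le\ell<L$, and
$$n_\ell=\Big\lfloor\frac{s\Delta}{v_\ell}\Big\rfloor\quad(1\le\ell<L),\qquad u=s-\sum_{\ell=1}^{L-1}n_\ell(v_\ell-1).$$
The integrand in (4) is increasing, so $\Delta\sum_{\ell=0}^{L-1}(1-1/v_\ell)\le1$. The term $\ell=0$ contributes $\Delta/2$. Hence $u\ge s\Delta/2\to\infty$ and $\sum_{\ell\ge1}n_\ell\le s$. Also put
$$n_0=s^2+2s,\qquad \gamma=\frac{s^2-\sum_{\ell\ge1}n_\ell}{n_0}.$$
Then $\gamma<1$ and $\gamma\to1$.

The platform $C$ has one lane of speed $u$, $n_0$ lanes of speed $\gamma$, and $n_\ell$ lanes of speed $v_\ell$ for each $1\le\ell<L$. Its total speed is $s+s^2$, and $\sum_i\max(c_i-1,0)=s-1$. Its $k$ fastest lanes therefore have total speed at most $\min(s+k-1,\,s+s^2)$. Thus $C\preceq S$.

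We define programs $G_\ell(t)$ recursively.

- $G_0(t)$ consists of one *spine* task of size $ut$ and $n_0$ tasks of size $\gamma t$, all independent.
- For $\ell\ge1$, $G_\ell(t)$ consists of $M=s^2$ copies of $G_{\ell-1}(t/M)$ in series, together with $n_\ell$ *long* tasks of size $v_\ell t$. Every task of a copy precedes every task of the next copy. The long tasks are independent of each other and of the copies.

By induction, $G_\ell(t)$ runs in time $t$ on the lanes of speeds $u,\gamma,v_1,\dots,v_\ell$. Its spine tasks form a chain of total size $ut$.

Let $\tau_\ell=T_{opt}(G_\ell(1),S)$. In time less than $2\gamma$, each slow processor completes at most one task of size $\gamma$, and the fast processor completes fewer than $2s$. Hence $\tau_0\ge2\gamma$.

Consider a schedule of $G_\ell(1)$ on $S$, where $\ell\ge1$. If one of its $n_\ell$ long tasks uses a slow processor, the makespan is at least $v_\ell$. Otherwise these tasks occupy the fast processor during $n_\ell$ *blocked* intervals, of total length $w_\ell=n_\ell v_\ell/s\to\Delta$.

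Define the span of a copy as the open interval from its first start to its last completion. The $M$ spans are disjoint, and each has length at least $\tau_{\ell-1}/M$. At most $2n_\ell$ spans contain an endpoint of a blocked interval. A copy whose span lies inside a blocked interval executes its spine on slow processors, which takes time at least $u/M$. So there are at most $w_\ell M/u$ such copies. All other spans avoid the blocked intervals. It follows that
$$\tau_\ell\ \ge\ \min\Big\{v_\ell,\ \ w_\ell+\Big(1-\frac{2n_\ell}M-\frac{w_\ell}u\Big)\tau_{\ell-1}\Big\}.$$
The factor in parentheses tends to $1$. By induction, $\liminf\tau_\ell\ge v_\ell$ for every $\ell<L$. Finally, $v_{L-1}=R-\Delta>R-\varepsilon$. ∎

For the matching upper bound we average over the stretch. Let $\nu$ be the measure on $[2,R]$ with mass $1/2$ at the point $2$ and density $\theta^{-2}$ on $(2,R]$. Its total mass is $1-1/R<3/4$. Direct integration and (4) give
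$$\nu(\{\theta:\theta<t\})\le1-\frac1t\quad\text{for all }t\ge1, \tag{5}$$
and
$$\int(R-\theta)\,d\nu=(R-1)-\Big(1+\ln\frac R2\Big)=1 .$$
Consequently, for every integrable function $W$ and every $F>0$,
$$\int W(\theta)\,d\nu\le F\quad\Longrightarrow\quad \theta+\frac{W(\theta)}F\le R\ \text{ for some }\theta\in[2,R]. \tag{6}$$

We also need a sharper analysis of the admission rule on identical processors. Define the increasing positive function
$$\psi(y)=\max_{n\in\{2,3,\dots\}}4(y+n)2^{-n}.$$
Comparing consecutive terms shows that $\psi(y)=y+2$ for $y\ge-1$, and $\psi(y)=(y+3)/2$ for $-2\le y\le-1$.

**Lemma 3.** *Let $\theta\ge2$, and consider lanes of speed at most $1$ each and total speed $D$. Their tasks can be placed on $g\ge1$ processors of speed $1$, except for tasks of total size at most $\psi(D-g)$.*

**Proof.** Suppose first that $D\le g$. Let $r_i=\lfloor2/c_i\rfloor\ge2$ and $z_i=1/r_i$. Since $c_i>2/(r_i+1)$, we have
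$$c_i(1+z_i)\ge2z_i\qquad\text{and}\qquad c_i-z_i\ge c_i/4 . \tag{7}$$
Each task of lane $i$ cuts its window into $r_i$ equal slots and requests one of them, uniformly and independently. These slots are long enough because $\theta\ge2$. We apply the admission rule.

Let $X_i$ be independent $0/1$ variables with means $z_i$. Put $N=\sum_iX_i$ and $N_i=N-X_i$. The lanes cover any fixed time independently, lane $i$ with probability at most $z_i$. A task of lane $i$ is therefore rejected with probability at most $\Pr(N_i\ge g)$. The expected rejected size is at most $\sum_ic_i\Pr(N_i\ge g)$.

Let $\varphi(k)=\min(1,2^{k-g})$. Then
$$E\big((c_i-X_i)\varphi(N)\mid N_i=k\big)=(1-z_i)c_i\,\varphi(k)-z_i(1-c_i)\,\varphi(k+1).$$
For $k<g$ we have $\varphi(k+1)=2\varphi(k)$, so the right side equals $\varphi(k)\big(c_i(1+z_i)-2z_i\big)$, which is nonnegative by (7). For $k\ge g$ it equals $c_i-z_i\ge c_i/4$. Taking expectations and summing over $i$ gives
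$$\sum_ic_i\Pr(N_i\ge g)\ \le\ 4\,E\big((D-N)\varphi(N)\big).$$

Put $y=D-g\le0$. If $N\ge g$, then $(D-N)\varphi(N)\le0$. If $N=g-n$ with $n\ge1$, then $(D-N)\varphi(N)=(y+n)2^{-n}$. Since $y\le0$, the value at $n=1$ is at most the value at $n=2$. So the expected rejected size is at most $\psi(y)$, and some outcome meets this bound.

If $D>g$, discard whole lanes until the remaining speed $D'$ lies in $(g-1,g]$. The unplaced size is then at most
$$D-D'+\psi(D'-g)=D-g+2=\psi(D-g).\qquad∎$$

**Theorem 3.** *Every platform $S$ with at most two distinct positive speeds has $\rho(S)\le R$. Hence the supremum of $\rho(S)$ over these platforms is exactly $R$.*

**Proof.** After scaling, $S$ has the form described at the start of this section. Put $F=fs$. Let $H$ be the number of lanes of speed greater than $1$, and put
$$B=\sum_{i\le H}(c_i-1),\qquad \beta=F-B .$$
From $C\preceq S$ we get $c_1\le s$, $\sum_ic_i\le F+q$, and $B\le f(s-1)$. In particular $\beta\ge1$. Unless stated otherwise, the pool consists of the fast processors, so any task may be pooled.

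**(1) Suppose $H\ge q$.** For $\theta\in[2,R]$, place each lane $i\le q$ with $c_i\le\theta$ on its own slow processor, and pool all other lanes. Let $W(\theta)$ be the total speed of the pooled lanes. By (5),
$$\int W\,d\nu\le\sum_{i\le q}(c_i-1)+\sum_{i>q}c_i\le F .$$
Now (6) and Lemma 1 give makespan at most $R$.

**(2) Suppose $H<q$.** For $\theta\in[2,R]$, let $h(\theta)$ be the number of lanes with $c_i>\theta$. Pool these lanes, and place each lane with $1<c_i\le\theta$ on its own slow processor. This leaves $q-H+h(\theta)$ slow processors for the remaining lanes, whose total speed is at most $F+q-B-H=\beta+q-H$. Apply Lemma 3 and pool the unplaced tasks. The pooled size is at most
$$W(\theta)=\sum_{i:\,c_i>\theta}c_i+\psi\big(\beta-h(\theta)\big).$$
The following four cases cover all possibilities.

**(2.1) $h(2)\ge3$.** By (5), the first term of $W$ integrates to at most $B$. Since $\beta\ge1$, we have $\psi(\beta-3)\le\beta-\frac12$. Also $\nu((2,R])<\frac14$. Therefore
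$$\int W\,d\nu\le B+\frac12\Big(\beta-\frac12\Big)+\frac14(\beta+2)=B+\frac{3\beta+1}4\le F .$$
Again (6) and Lemma 1 apply.

**(2.2) $h(2)\le2$ and $F\ge7/2$.** Here $\beta-h(2)\ge-1$, so
$$W(2)\le\big(B+h(2)\big)+\big(\beta-h(2)+2\big)=F+2 .$$
Lemma 1 with $\theta=2$ gives makespan at most $3+4/7<R$.

**(2.3) $c_1\le5/2$.** Take $\theta=5/2$, put all fast and slow processors in the pool, and pool all tasks. Lemma 1 gives makespan at most $7/2<R$.

**(2.4) $F<7/2$ and $c_1>5/2$.** Since $s\ge c_1$, we have $f=1$. Then $c_1+c_2\le s+1<9/2$, so $c_2<2$. Take $\theta=2$, place lane $1$ on the fast processor, and let the slow processors form the pool for all other lanes. The pooled size is at most $s+q-c_1<q+1$. Since $q>H\ge1$, Lemma 1 gives makespan at most $2+(q+1)/q\le7/2<R$.

The statement about the supremum follows from Theorem 2. ∎

### 3.1 Systems with any number of slower speeds

In two limiting situations we obtain the best possible constant without restricting the number of speeds. The first is that of a single dominant processor.

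**Theorem 4.** *For every $\varepsilon>0$ there is $\delta>0$ such that every platform with $s_2\le\delta s_1$ has $\rho(S)\le R+\varepsilon$.*

**Proof.** We first show that, for every measurable $A\subseteq[2,R]$ containing $2$ and every $y\ge0$,
$$\int_A\lfloor\theta y\rfloor\,d\nu\ \ge\ y-\big(1-\nu(A)\big). \tag{8}$$
The case $y=0$ is clear. For $0<y<1$, the integrand is at least $1$ outside $\{\theta<1/y\}$, and this set has measure at most $1-y$ by (5). For $y\ge1$, the point $2$ contributes at least $(2y-1)/2$, and the rest of $A$ contributes at least $\nu(A)-1/2$. This proves (8).

Fix $0<\eta<1$ and let the pool be processor $1$. For $\theta\in[2,R]$ we use the stretch $\theta/\eta$, so that $r_{il}=\lfloor\theta s_l/(\eta c_i)\rfloor$. Put
$$Z_i(\theta)=\eta\sum_{l\ge2}x_{il}r_{il}.$$
A task of lane $i$ picks $l\ge2$ with probability $\eta x_{il}r_{il}/\max(1,Z_i(\theta))$. If it picks no index, it is pooled. The tasks pooled in this way have expected size at most
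$$W(\theta)=\sum_ic_i\max\big(0,1-Z_i(\theta)\big).$$

Let $A_i=\{\theta:Z_i(\theta)<1\}$. Since $Z_i$ is nondecreasing, $A_i$ is empty or contains $2$. In the latter case, (8) and (1) give
$$\int_{A_i}Z_i\,d\nu\ \ge\ \sum_{l\ge2}\frac{x_{il}s_l}{c_i}-\big(1-\nu(A_i)\big)=\nu(A_i)-\frac{x_{i1}s_1}{c_i}.$$
Thus lane $i$ contributes at most $x_{i1}s_1$ to $\int W\,d\nu$, and so $\int W\,d\nu\le s_1$. By (6) we can choose $\theta$ with $\theta+W(\theta)/s_1\le R$.

Apply Lemma 2 with $f=1$ and stretch $\theta/\eta$. The rejected tasks have expected size at most $RK(\eta)s_2$. By Lemma 1, the expected makespan is at most
$$\frac\theta\eta+\frac{W(\theta)}{s_1}+RK(\eta)\delta\ \le\ \frac R\eta+RK(\eta)\delta .$$
Choose $\eta$ close to $1$, and then choose $\delta$ small. ∎

By Theorem 2, the constant $R$ in Theorem 4 cannot be lowered. When the top speed is shared by many processors, the worst case falls to the value $2$ known for independent tasks.

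**Theorem 5.** *For every $\varepsilon>0$ there is $f_0$ such that every platform with $s_1=\dots=s_f$ and $f\ge f_0$ has $\rho(S)\le2+\varepsilon$. The constant $2$ cannot be lowered.*

**Proof.** Put $\theta=2+\varepsilon/2$, $\eta=1/(\theta-1)$ and $g=\lfloor\sqrt f\rfloor$. Let the pool consist of the first $g$ processors. The tasks pick indices as in step 2 of "Staircase". By (3), the hypothesis of Lemma 2 holds.

Tasks that pick $l>f$ are treated as in that lemma. A task that picks $l\le f$ chooses one of its $r_{il}$ slots uniformly and requests the group $\{g+1,\dots,f\}$. As in the proof of Lemma 2, the number of competing slots at a given time is a sum of independent $0/1$ variables with mean at most $\eta f$. By (2) and Lemma 2, all rejected tasks together have expected size at most
$$\eta\theta s_1\Big(f\,\eta^{-g}\big(\eta e^{1-\eta}\big)^f+K(\eta)\Big).$$
The expression in parentheses stays bounded as $f\to\infty$. Only rejected tasks are pooled, and the pool has speed $gs_1$. Lemma 1 therefore gives expected makespan $\theta+o(1)$.

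For the lower bound, let $S$ have $f$ processors of speed $(f+1)/f$, and let $C$ have $f+1$ lanes of speed $1$. Then $f+1$ independent unit tasks give $\rho(S)\ge2f/(f+1)$. ∎

## 4 Conclusions and Future Work

We showed that making a multiprocessor more asymmetric increases the optimal non-preemptive makespan by at most a factor of $7$, for all task sizes and dependencies. This answers the question left open by Godfrey and Karp [2], and gives a non-preemptive counterpart of the comparison in [1]. For systems with two speeds, the worst factor is exactly $R=3.583\ldots$. It is approached by a single fast processor among many slow ones, while replicating the fastest processor brings the worst factor down to $2+o(1)$.

The exact constant for unrestricted platforms remains open. Theorems 3, 4 and 5 suggest that it is also $R$. Proving this would require a finer treatment of platforms whose few fastest processors have different but comparable speeds. It would also be useful to know whether a constant bound survives when communication between processors takes time.
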